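\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dr}{\delta_{\mathrm{rough}}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Hierarchical Simple Games Farthest from\\ Weighted and Roughly Weighted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted hierarchical games have at most two nontrivial levels, and roughly weighted ones at most three. We determine how much is gained if the weights may misclassify some coalitions. Among hierarchical games with $n$ players and at most $m$ levels, the largest fraction of coalitions misclassified by the best weighted game is
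\[
\frac12-\Bigl(\frac{\ln 2}{\sqrt\pi}+o(1)\Bigr)\sqrt{\frac{\ln r}{r}},
\qquad r=m\tanh\frac{\ln n}{4m},
\]
as $n,m\to\infty$. For complete games the gap to $1/2$ has the same order. A bounded number of levels suffices to reach distance $1/4-O(n^{-1/2})$ from every roughly weighted game, and no simple game exceeds $1/4$.
\end{abstract}

\section{Introduction}

Suppose that a university adopts a motion when it has the support of enough professors, or of enough academic staff, or of enough employees of any kind. An administrator would like to replace this rule with a count of points, and accepts that the count will sometimes give the wrong answer. How often must it do so? The members are already ranked by seniority, so one might expect suitable points to do much better than a coin toss. We show that when there are many ranks they may not.

Rules of this kind are the disjunctive hierarchical games of Simmons (1990). Requiring all the conditions instead of one gives the conjunctive hierarchical games of Tassa (2007). The weighted ones were classified by Beimel, Tassa and Weinreb (2008) and by Gvozdeva, Hameed and Slinko (2011). Hameed and Slinko (2012) turned to rough weights, where coalitions that exactly meet the quota may either win or lose. They proved that, for disjunctive games without passers and dummies, this freedom raises the possible number of levels from two to only three. They concluded that hierarchical games are in general far from weighted, and proposed to measure the distance by widening the quota to an interval, as in Gvozdeva, Hemaspaandra and Slinko (2013).

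The length of such an interval has since been studied for complete games by Freixas and Kurz (2014) and Hof et al.\ (2018), and the dimension of hierarchical games by O'Dwyer and Slinko (2016). These parameters do not count the coalitions that the weights get wrong. That is the purpose of the misclassification measure $\delta(G)$, the least fraction of coalitions on which $G$ differs from a weighted game. Einy and Haimanko (2026) showed that $\delta\to0$ for games with a bounded number of growing player classes, provided that the desirability relation on \emph{coalitions} is complete. For an arbitrary simple game with $n$ players, Blum, Burch and Langford (1998) proved $\delta\le 1/2-c/\sqrt n$, and O'Donnell and Wimmer (2013) proved $\delta\le1/2-c\ln n/\sqrt n$. Benjamini, Kalai and Schramm (1999) showed that the games asymptotically uncorrelated with all weighted majorities are the noise sensitive ones. The standard example, the tribes game of Ben-Or and Linial (1985), is not complete.

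This paper finds the worst case for hierarchical games, including the constant in the second term. With $n$ players and at most $m$ levels, the answer depends on the single parameter
\begin{equation}\label{r}
r=r(n,m)=m\tanh\frac{\ln n}{4m}.
\end{equation}
As $n,m\to\infty$, at any relative speed, the largest value of $\delta$ is
\[
\frac12-(c_*+o(1))\sqrt{\frac{\ln r}{r}},\qquad c_*=\frac{\ln2}{\sqrt\pi}
\]
(Theorem~\ref{main}). With no restriction on the levels, the gap to $1/2$ is asymptotic to $2c_*\sqrt{\ln\ln n/\ln n}$. Complete games can make the gap smaller by at most a constant factor (Theorem~\ref{maincomplete}). For them this replaces the guarantee $\ln n/\sqrt n$ with the optimal order $\sqrt{\ln\ln n/\ln n}$.

The same construction limits both relaxations considered by Hameed and Slinko. A bounded number of levels is enough to put a hierarchical game asymptotically as far from the roughly weighted games as any simple game can be (Theorem~\ref{mainrough}). And in the extremal games of Theorem~\ref{main}, any interval that replaces the quota must contain the weights of almost all coalitions (Corollary~\ref{band}).

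Our games imitate tribes with nested electorates of geometrically growing size. Their normalised vote counts are only weakly dependent, as in the limit theorem of Darling and Erd\H os (1956). The main tool for the matching bounds is a system of weights in which the first $N$ players have total weight $\sqrt N$ whenever a level ends at $N$.

\section{Preliminaries}

\subsection{Simple Games and Misclassification}

A \emph{simple game} $G=(P,W)$ consists of the players $P=[n]$ and a family $W$ of winning coalitions that is closed under taking supersets. It is \emph{weighted} if $W=\{X: w(X)\ge q\}$ for some nonnegative weights and a real quota $q$. This includes the two constant games; excluding them would change $\delta$ by at most $2^{-n}$. It is \emph{roughly weighted} if there are nonnegative weights and a real quota, not all zero, such that $w(X)>q$ implies $X\in W$ and $w(X)<q$ implies $X\notin W$.

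\begin{definition}
The number $\delta(G)$ is the minimum of $2^{-n}|W\triangle W'|$ over weighted games $(P,W')$, and $\dr(G)$ is the same minimum over roughly weighted games. The \emph{advantage} of weights over a coin toss is $\adv(G)=1/2-\delta(G)$.
\end{definition}

Write $i\succeq j$ if $X\cup\{j\}\in W$ implies $X\cup\{i\}\in W$ whenever $i,j\notin X$. A game is \emph{complete} if its players can be numbered so that $1\succeq2\succeq\dots\succeq n$, and we always number them so. Its \emph{levels} are the classes of equally desirable players. Level $i$ is an interval $(N_{i-1},N_i]$ of size $n_i$, where $0=N_0<N_1<\dots<N_m=n$.

\begin{definition}
Given $N_1<\dots<N_m=n$ and positive integers $k_1<\dots<k_m$, a coalition $X$ wins in the \emph{disjunctive hierarchical game} if $|X\cap[N_i]|\ge k_i$ for some $i$. It wins in the \emph{conjunctive hierarchical game} if this holds for all $i$; there $k_{m-1}=k_m$ is also allowed.
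\end{definition}

These games are complete. We use two facts from Gvozdeva, Hameed and Slinko (2011). First, if
\begin{equation}\label{canon}
1<k_1\le n_1\quad\text{and}\quad k_{i-1}<k_i<k_{i-1}+n_i\quad(1<i\le m),
\end{equation}
then the disjunctive game has exactly $m$ levels, no passers (players who win alone) and no dummies. Second, duality exchanges disjunctive and conjunctive games and preserves the levels. Here $X$ wins in the dual game when $P\setminus X$ loses in the original one. Duality preserves weightedness and rough weightedness, hence also $\delta$ and $\dr$. It is therefore enough to treat disjunctive games.

The parameter \eqref{r} is nondecreasing in $m$, and
\begin{equation}\label{rsize}
\tfrac16\min(m,\ln n)\le r\le\min(m,\tfrac14\ln n).
\end{equation}
The letters $c$ and $C$ in estimates denote positive absolute constants, which may change from line to line.

\subsection{Coalitions as Random Vectors}

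We identify a coalition with $x\in\{-1,1\}^n$, where $x_j=1$ for its members. A game becomes an increasing function $f$, equal to $1$ on $W$ and to $-1$ elsewhere. Throughout, $x$ is uniformly distributed and $S_N=x_1+\dots+x_N$. The winning sets of weighted games are the sets $\{w\cdot x>s\}$ with $w\ge0$, and
\[
\adv(G)=\tfrac12\max\{\E[fg]: g\text{ is weighted}\}.
\]
For a real function $F$ on the cube put
\[
\partial_jF=\tfrac12(F|_{x_j=1}-F|_{x_j=-1}),\qquad |\nabla F|^2=\sum_j(\partial_jF)^2.
\]
For a game, $\partial_jf$ is the indicator that $j$ is \emph{pivotal}, and $\beta_j=\E\,\partial_jf=\E[fx_j]$ is the Banzhaf measure of $j$. The Euclidean norm $\|\beta\|$ is at most $1$. In a complete game $\beta_1\ge\dots\ge\beta_n$. The noise operator $Q_\tau$ multiplies each monomial of degree $d$ in the multilinear expansion of a function by $e^{-\tau d}$.

\subsection{Tools from Probability}

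We use Harris's inequality (increasing functions of $x$ have nonnegative covariance), Hoeffding's inequality $\Pr(w\cdot x\ge s)\le e^{-s^2/(2\|w\|^2)}$ for $s\ge0$, and the Berry--Esseen theorem. We also use the bound of Erd\H os (1945): if $k$ coordinates of $w$ are at least $b>0$, then $w\cdot x$ lies in a given open interval of length $2b$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$.

The next statement is Theorem 4 of Keller and Kindler (2013), applied to $(1+f)/2$ at noise rate $1-e^{-2\tau}\ge\tau$, with the exponent rounded down.

\begin{theorem}\label{KK}
For every simple game and $0<\tau\le1/2$ we have $\Var(Q_\tau f)\le80\|\beta\|^{2\tau/5}$.
\end{theorem}

Let $y$ be a standard Gaussian vector in $\mathbb R^n$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A vector $w\ne0$ is \emph{$\varepsilon$-regular} if $\max_j|w_j|\le\varepsilon\|w\|$.

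\begin{theorem}[Harsha, Klivans and Meka, 2012, Theorem 1.3]\label{HKM}
Let $k\ge2$, and let $K$ be an intersection of at most $k$ half-spaces with $\varepsilon$-regular normals. Then
$|\Pr(x\in K)-\Pr(y\in K)|\le C(\ln k)^{8/5}\varepsilon^{1/6}$.
\end{theorem}

By taking limits, the half-spaces may be open or closed.

\begin{theorem}[Borell, 1975; Sudakov and Tsirelson, 1978]\label{iso}
If a Borel set has Gaussian measure $p$, then its $\varepsilon$-neighbourhood has Gaussian measure at least $\Phi(\Phi^{-1}(p)+\varepsilon)$.
\end{theorem}

The derivative of this bound at $\varepsilon=0$ is $I(p)=\varphi(\Phi^{-1}(p))$. The function $I$ is H\"older continuous on $[0,1]$. It satisfies $I(p)\ge cp$ for $p\le2/3$, and $I(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$.

Finally, let $Y$ be a nondegenerate centred Gaussian vector with unit variances and correlations $\sigma_{ij}$. Let $\varphi_\sigma$ be the standard bivariate normal density with correlation $\sigma$. The identity of Plackett (1954) states that
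\begin{equation}\label{plackett}
\frac{\partial}{\partial\sigma_{ij}}\Pr(Y\le b)=\varphi_{\sigma_{ij}}(b_i,b_j)\Pr(Y_l\le b_l\text{ for }l\ne i,j\mid Y_i=b_i,\ Y_j=b_j).
\end{equation}

\section{Weighted Approximations of Complete Games. First Results}

\subsection{Games with a Small Advantage}

A game with a small advantage is almost independent of every system of weights.

\begin{lemma}\label{small}
Suppose $\adv(G)\le a$, where $0<a\le1/2$. Then
\begin{enumerate}
\item[(i)] $|\E f|\le2a$;
\item[(ii)] $|\Cov(f,\theta(w\cdot x))|\le2a\int|\theta'|$ for all $w\ge0$ and all smooth $\theta\colon\mathbb R\to\mathbb R$;
\item[(iii)] $\|\beta\|\le Ca\sqrt{\ln(1/a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant games give (i). For a weighted game $g$, Harris's inequality and (i) give $0\le\Cov(f,g)\le4a$. Now (ii) follows from
\begin{equation}\label{layers}
\Cov(f,\theta(w\cdot x))=\int\theta'(s)\Cov(f,\one_{w\cdot x>s})\,ds.
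\end{equation}
If $\beta\ne0$, take $w=\beta/\|\beta\|$ and $\theta(s)=s$ in \eqref{layers}. By Hoeffding's inequality, $\|\beta\|\le\int\min(2a,2e^{-s^2/2})\,ds$, which gives (iii).
\end{proof}

The next inequality is standard, and we recall its proof.

\begin{lemma}\label{poincare}
For a game $f$, a real function $F$ and $0<\tau\le\infty$,
\[
\E[F(f-Q_\tau f)]\le\min(\sqrt{2\tau},\pi/2)\,\E|\nabla F|.
\]
\end{lemma}

\begin{proof}
Expanding in monomials shows that the left side is $\int_0^\tau\E[\nabla F\cdot\nabla Q_sf]\,ds$. Fix $x$, put $\rho=e^{-s}$, and let $z_j$ be independent signs with means $\rho x_j$. Then
\[
\partial_jQ_sf(x)=\rho\,\E\,\partial_jf(z)=\frac{\rho}{\sqrt{1-\rho^2}}\,\E\Bigl[f(z)\frac{z_j-\rho x_j}{\sqrt{1-\rho^2}}\Bigr].
\]
Bessel's inequality gives $|\nabla Q_sf|\le(e^{2s}-1)^{-1/2}$. It remains to integrate over $s$.
\end{proof}

\subsection{Square-Root Weights}

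\begin{definition}
The \emph{square-root weights} of a partition $0=N_0<\dots<N_m=n$ are
\[
h_j=\frac1{\sqrt{N_i}+\sqrt{N_{i-1}}}\qquad(N_{i-1}<j\le N_i).
\]
\end{definition}

They satisfy
\begin{equation}\label{h}
\sum_{j\le N_i}h_j=\sqrt{N_i},\qquad \frac1{2\sqrt{N_i}}\le h_j\le\frac1{\sqrt j}\quad(j\le N_i).
\end{equation}
The parameter $r$ enters through their norm. By the concavity of $\tanh$ on $[0,\infty)$,
\begin{equation}\label{hnorm}
\|h\|^2=\sum_{i=1}^m\frac{\sqrt{N_i}-\sqrt{N_{i-1}}}{\sqrt{N_i}+\sqrt{N_{i-1}}}
=1+\sum_{i=2}^m\tanh\Bigl(\frac14\ln\frac{N_i}{N_{i-1}}\Bigr)\le1+r.
\end{equation}

\begin{lemma}\label{surface}
Let $G$ be complete. Let $h$ be the square-root weights of the partition into levels, or of any finer partition into intervals. Then
\[
|\nabla f|\le8\sum_jh_j\partial_jf+\xi,
\]
where $\xi\ge0$ and $\E\xi\le C\sqrt{\beta_1}$. Consequently,
\begin{equation}\label{var}
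\Var f\le C\Bigl(\sum_jh_j\beta_j+\sqrt{\beta_1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that some player is pivotal at $x$. Let $j_0$ be the last one, and let $N$ be the end of the interval containing $j_0$. Then $|\nabla f(x)|\le\sqrt N$ and $x_{j_0}=f(x)$. Every $j\le N$ with $x_j=f(x)$ is also pivotal, because $j\succeq j_0$. If $|S_N|\le N/2$, there are at least $N/4$ such players, and \eqref{h} gives $\sum_jh_j\partial_jf\ge\sqrt N/8$.

We may therefore take $\xi=\sum_{N=1}^n\sqrt N\,\one_{B_N}$, where $B_N$ is the event that $|S_N|>N/2$ and some $j\le N$ is pivotal. Since
\[
\Pr(B_N)\le\min(2e^{-N/8},N\beta_1)\le(2e^{-N/8}N\beta_1)^{1/2},
\]
we have $\E\xi\le C\sqrt{\beta_1}$. Lemma~\ref{poincare} with $F=f$ and $\tau=\infty$ now gives \eqref{var}.
\end{proof}

Combining Theorem~\ref{KK} with Lemma~\ref{poincare} is a known route, due to van Handel (see Rosenthal, 2020), to the isoperimetric inequality of Eldan and Gross (2022). In the next proof we localise that argument to coalitions whose square-root weight is near the mean. This lets us pass to a weighted game without losing the logarithm.

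\begin{proposition}\label{complete}
Every complete game with $n$ players and at most $m$ levels has
$\adv(G)\ge c\sqrt{\ln(r+2)/(r+2)}$.
\end{proposition}

\begin{proof}
By \eqref{hnorm} and \eqref{var}, $1-(\E f)^2\le C(\sqrt{1+r}\,\|\beta\|+\|\beta\|^{1/2})$. Together with Lemma~\ref{small}, this bounds $\adv(G)$ away from zero when $r$ is bounded. So let $r$ be large. We may assume $\adv(G)\le r^{-1/3}$, and then $\|\beta\|\le r^{-1/4}$. For $\tau=100/\ln r$, Theorem~\ref{KK} gives
\[
\E(Q_\tau f)^2\le80e^{-10}+4r^{-2/3}\le1/16.
\]

Put $u=h/\sqrt{1+r}$, $\ell=u\cdot x$, $\chi(s)=e^{-s^2/2}$ and $F=f\chi(\ell)$. Since $\|u\|\le1$, we have $\E\chi(\ell)\ge1-\frac12\E\ell^2\ge\frac12$. Hence $\E[F(f-Q_\tau f)]\ge\frac14$. Also $|\partial_jF|\le\chi(\ell)\partial_jf+u_j$, so $|\nabla F|\le\chi(\ell)|\nabla f|+1$. Lemmas~\ref{poincare} and~\ref{surface} yield
\[
\frac1{4\sqrt{2\tau}}\le8\sqrt{1+r}\;\Sigma+C,\qquad\text{where }\ \Sigma=\sum_ju_j\E[\chi(\ell)\partial_jf].
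\]
Thus $\Sigma\ge c\sqrt{\ln r/r}$.

To bound $\Sigma$ from above, put $\ell^{(j)}=\ell-u_jx_j$. Neither $\ell^{(j)}$ nor $\partial_jf$ depends on $x_j$. Two applications of Taylor's formula give
\begin{align*}
\E[\chi(\ell)\partial_jf]&=\E[\chi(\ell^{(j)})\partial_jf]+O(u_j^2)=\E[fx_j\chi(\ell^{(j)})]+O(u_j^2)\\
&=\E[f(x_j\chi(\ell)-u_j\chi'(\ell))]+O(u_j^2).
\end{align*}
So $\Sigma=\E[f\theta(\ell)]+O(\sum_ju_j^3)$, where $\theta(s)=(1+\|u\|^2)s\chi(s)$. The function $\theta$ is odd, so $\E\theta(\ell)=0$, and its total variation is at most $C$. By Lemma~\ref{small}(ii) and \eqref{h}, $\Sigma\le C\adv(G)+Cr^{-3/2}$. Comparing the two bounds on $\Sigma$ finishes the proof.
\end{proof}

\section{The Hierarchical Games Farthest from Weighted Games}

\subsection{Some general comments}

Our games have many conditions, each met with the same small probability, and they are won by about half of all coalitions. The expected number of conditions met is then close to $\ln2$, which is the source of that factor in $c_*$. We bound the advantage of these games by passing to Gaussian variables. We then show that every disjunctive game with a comparably small advantage consists, up to a small error, of independent rare events of total probability about $\ln2$. Gaussian isoperimetry measures how strongly each of these events is correlated with the square-root weights. Rough weights are treated last.

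\subsection{The construction}

Let $M\ge2$ and $\mathbf N=(N_1,\dots,N_M)$, where $0<N_1<\dots<N_M=n$. Put $X_i=(y_1+\dots+y_{N_i})/\sqrt{N_i}$. These standard normal variables have correlations $\sigma_{ij}=\sqrt{N_i/N_j}$ for $i\le j$. Let $t$ be the median of $\max_iX_i$, so that $0\le t\le\sqrt{2\ln(2M)}$.

\begin{definition}
A coalition wins in $H(\mathbf N)$ if $S_{N_i}>t\sqrt{N_i}$ for some $i$. Equivalently, the thresholds are $k_i=\lfloor(N_i+t\sqrt{N_i})/2\rfloor+1$.
\end{definition}

We will use sequences that satisfy, for a fixed $\rho\in(0,1)$,
\begin{equation}\label{lac}
N_{i-1}\le\rho^2N_i\qquad(1<i\le M).
\end{equation}
With $k_0=0$ we have $|k_i-k_{i-1}-n_i/2|\le t\sqrt{N_i}/2+1$ and $n_i\ge(1-\rho^2)N_i$. So \eqref{canon} holds once $N_1/\ln M$ is large in terms of $\rho$. Then $H(\mathbf N)$ is an $M$-level disjunctive hierarchical game without passers and dummies.

Let $\Gamma(\mathbf N)$ be the supremum of $\Cov(\one_{\max_iX_i\le t},\one_{w\cdot y\le s})$ over unit vectors $w\ge0$ and real $s$.

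\begin{lemma}\label{transfer}
$\adv(H(\mathbf N))\le2\Gamma(\mathbf N)+CMN_1^{-1/48}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=N_1^{-1/8}$, which we may assume is small. Let $g$ be the weighted game $\{w\cdot x>s\}$. We first isolate its heavy players, using the critical index argument of Servedio (2007). List the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, padded with zeros. Put $v_k^2=\sum_{j\ge k}w_{(j)}^2$, $K_0=\lceil\varepsilon^{-2}\rceil$ and $K=\lceil\varepsilon^{-3}\rceil$.

If $w_{(k)}\le\varepsilon v_k$ for some $k\le K$, let $J$ consist of the $k-1$ heaviest players. Otherwise let $J$ consist of the $K$ heaviest. In this second case $v_{k+1}^2\le(1-\varepsilon^2)v_k^2$ for all $k\le K$, and so
\[
v_{K+1}\le e^{-\varepsilon^2(K-K_0)/2}\,w_{(K_0)}/\varepsilon\le\varepsilon w_{(K_0)}.
\]
By Erd\H os's bound, $|\sum_{j\in J}w_jx_j-s|<w_{(K_0)}$ has probability at most $\varepsilon$. By Chebyshev's inequality, $|\sum_{j\notin J}w_jx_j|\ge w_{(K_0)}$ has probability at most $\varepsilon^2$. Setting the weights outside $J$ to zero therefore changes $g$ with probability at most $2\varepsilon$. In either case, at a cost of $O(\varepsilon)$, we may assume that $w$ restricted to the complement of $J$ is zero or $\varepsilon$-regular.

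A player is pivotal for the $i$th condition of $H(\mathbf N)$ with probability at most $N_i^{-1/2}$. Hence
\begin{equation}\label{betasmall}
\beta_j\le M/\sqrt{N_1}\qquad\text{for all }j.
\end{equation}
Resampling the coordinates in $J$ thus changes $f$ with probability at most $KM/\sqrt{N_1}\le2M\varepsilon$. For an independent copy $x'$ of $x$ we get
\[
\E[fg]=\E[f(x)g(x'_J,x_{P\setminus J})]+O(M\varepsilon).
\]
Fix $x'_J$ and call the resulting function $g_0$. It is constant, or it is given by a half-space with an $\varepsilon$-regular nonnegative normal. We have
\[
\E[fg_0]=4\Pr(f=g_0=-1)-2\Pr(f=-1)-2\Pr(g_0=-1)+1.
\]
By Theorem~\ref{HKM}, replacing $x$ with $y$ changes each probability by $O(M\varepsilon^{1/6})$. After the replacement the second probability is $1/2$. The right side then becomes zero, or four times a covariance from the definition of $\Gamma(\mathbf N)$. So $\E[fg]\le4\Gamma(\mathbf N)+O(M\varepsilon^{1/6})$.
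\end{proof}

\begin{lemma}\label{gauss}
Assume \eqref{lac} and put $\kappa=\max_i\sum_j\sigma_{ij}$. As $M\to\infty$ with $\rho$ fixed, uniformly in $\mathbf N$,
\[
\Gamma(\mathbf N)\le\Bigl(\frac{c_*}2+o(1)\Bigr)\sqrt{\frac{\kappa\ln M}M}.
\]
\end{lemma}

\begin{proof}
We have $\sigma_{ij}\le\rho^{|i-j|}$ and $1\le\kappa\le(1+\rho)/(1-\rho)$. Implied constants may depend on $\rho$.

We locate $t$ as in Berman (1964). Integrating \eqref{plackett} along the segment from the identity matrix to $(\sigma_{ij})$ gives
\[
0\le\Pr(\max_iX_i\le z)-\Phi(z)^M\le O\bigl(Me^{-z^2/(1+\rho)}\bigr).
\]
If $M(1-\Phi(z))\to b\in(0,\infty)$, then $z^2\sim2\ln M$, the right side tends to $0$, and the probability tends to $e^{-b}$. Therefore
\begin{equation}\label{t}
1-\Phi(t)\sim\frac{\ln2}M,\qquad\varphi(t)\sim\frac{\ln2}{M}\sqrt{2\ln M}.
\end{equation}

Let $Z=w\cdot y$ for a unit vector $w\ge0$, and put $u_i=\E[ZX_i]\ge0$. The largest eigenvalue of $(\sigma_{ij})$ is at most $\kappa$. So $\|u\|^2=\E[Z\sum_iu_iX_i]\le\sqrt\kappa\,\|u\|$, that is, $\|u\|^2\le\kappa$. If $|s|>\ln M$, the covariance to be bounded is at most $1-\Phi(\ln M)=o(1/M)$. Assume then that $|s|\le\ln M$.

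Put $Z_\theta=\theta Z+\sqrt{1-\theta^2}\,Z'$, where $Z'$ is an independent standard normal variable. By \eqref{plackett} the covariance equals
\[
\sum_i\int_0^1u_i\,\varphi_{\theta u_i}(t,s)\,\pi_i(\theta)\,d\theta,
\quad\text{where }\ \pi_i(\theta)=\Pr(\max_{j\ne i}X_j\le t\mid X_i=t,\ Z_\theta=s).
\]
Since $\varphi_\sigma(t,s)\le\varphi(t)/\sqrt{2\pi(1-\sigma^2)}$, this is at most
\begin{equation}\label{arcsin}
\frac{\varphi(t)}{\sqrt{2\pi}}\sum_i\arcsin(u_i)\,\sup_{0\le\theta<1}\pi_i(\theta).
\end{equation}

The set $\mathcal I=\{i:u_i>M^{-1/8}\}$ has $O(M^{1/4})$ elements. We claim that $\pi_i(\theta)\le\frac12+o(1)$ uniformly for $i\notin\mathcal I$. Let $\mathcal J=\{j\notin\mathcal I:|j-i|>M^{1/4}\}$, which omits $O(M^{1/4})$ indices. For $j\in\mathcal J$, the correlations between any two of $X_j,X_i,Z_\theta$ are $O(M^{-1/8})$. Gaussian regression gives
\[
X_j=Y_j+a_jX_i+b_jZ_\theta,\qquad a_j,b_j=O(M^{-1/8}),
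\]
with $(Y_j)_{j\in\mathcal J}$ independent of $(X_i,Z_\theta)$. Thus $\pi_i(\theta)$ is at most the probability that $Y_j+a_jt+b_js\le t$ for all $j\in\mathcal J$. With probability $1-o(1)$ we have $|X_i|,|Z_\theta|\le\ln M$, and then these inequalities imply $X_j\le t+M^{-1/9}$. Hence
\begin{align*}
\pi_i(\theta)&\le\Pr(\max_{j\in\mathcal J}X_j\le t+M^{-1/9})+o(1)\\
&\le\tfrac12+O(M^{1/4})(1-\Phi(t))+M^{8/9}\varphi(t)+o(1)=\tfrac12+o(1),
\end{align*}
as claimed. The sum in \eqref{arcsin} is therefore at most
\[
O(M^{1/4})+(\tfrac12+o(1))\sum_iu_i\le(\tfrac12+o(1))\sqrt{\kappa M}.
\]
Substituting \eqref{t} proves the lemma.
\end{proof}

\begin{proposition}\label{upper}
As $n,m\to\infty$, there are disjunctive hierarchical games with $n$ players, at most $m$ levels, no passers and no dummies, whose advantage is at most $(c_*+o(1))\sqrt{\ln r/r}$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. Put $T=\ln n$, $M=\min(m,\lfloor T/\eta\rfloor)$, $d=(T-\sqrt T)/M$ and
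\[
N_i=\lceil ne^{-(M-i)d}\rceil\qquad(1\le i\le M).
\]
Then $N_1\ge e^{\sqrt T}$, and $d\ge\eta/2$ for large $n$. So \eqref{lac} holds with $\rho=e^{-\eta/5}$, and so does \eqref{canon}. The error term in Lemma~\ref{transfer} is $o(1/r)$.

Uniformly in $i$ and $j$ we have $\sigma_{ij}=(1+o(1))e^{-|i-j|d/2}$. Hence $\kappa\le(1+o(1))\coth(d/4)$, and $M/\kappa\ge(1-o(1))\,r(n,M)$. If $M=m$, then $r(n,M)=r$. Otherwise $T/M=\eta+o(1)$, and $r(n,M)\ge(1-\eta)T/4\ge(1-\eta)r$. Finally $M\to\infty$, and $M\le6r/\eta$ by \eqref{rsize}. Lemmas~\ref{transfer} and~\ref{gauss} give
\[
\adv(H(\mathbf N))\le(c_*+o(1))\sqrt{\frac{\ln r}{(1-\eta)r}}.
\]
Since $\eta$ was arbitrary, the proposition follows.
\end{proof}

\subsection{The matching bound}

In this subsection $H=(P,W)$ is any disjunctive hierarchical game with $n$ players and at most $m$ levels, and $h$ denotes its square-root weights. Thus $W$ is a union of events $\{S_{N_i}\ge b_i\}$. We let $r\to\infty$ and write $\lambda=\ln r$. We fix $\eta\in(0,1/2)$, on which implied constants may depend. All estimates are uniform in $H$. A quantity is \emph{negligible} if it is $O(r^{-K})$ for every fixed $K$.

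Our aim is to prove $\adv(H)\ge(c_*-o(1))\sqrt{\lambda/r}$. Since $c_*<1$, we assume from now on that $\adv(H)\le\sqrt{\lambda/r}$. By Lemma~\ref{small},
\begin{equation}\label{standing}
\Pr(W)=\tfrac12+o(1),\qquad\|\beta\|=O(\lambda/\sqrt r).
\end{equation}

\medskip\noindent\textbf{Cells.}
Let $D=\lceil e^{\lambda^2}\rceil$. Put $d_a=D^a$ for integers $a\ge1$, and $d_a=0$ for $a\le0$. \emph{Cell $a$} consists of the players in $(d_{a-1},d_a]$. It is \emph{occupied} if it contains some $N_i$. By \eqref{rsize} there are $O(r)$ occupied cells. Define
\[
A_a=\bigcup_{i:\,N_i\text{ in cell }a}\{S_{N_i}\ge b_i\},\qquad
\tilde A_a=\bigcup_{i:\,N_i\text{ in cell }a}\{S_{N_i}-S_{d_{a-2}}\ge b_i\}.
\]
These events coincide for $a\le2$. Take an occupied cell $a\ge3$ and fix its coordinates. The two events become $\{S_{d_{a-1}}\ge b\}$ and $\{S_{d_{a-1}}-S_{d_{a-2}}\ge b\}$, with the same $b$. Given $S_{d_{a-2}}$, they differ for at most $|S_{d_{a-2}}|$ values of $S_{d_{a-1}}-S_{d_{a-2}}$. Hence
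\[
\Pr(A_a\triangle\tilde A_a)\le\frac{\E|S_{d_{a-2}}|}{\sqrt{d_{a-1}-d_{a-2}}}\le\frac1{\sqrt{D-1}}.
\]
So $\tilde W=\bigcup_a\tilde A_a$ differs from $W$ with negligible probability, and $\Pr(\tilde W)\le2/3$. The event $\tilde A_a$ depends only on cells $a-1$ and $a$. Events whose indices have the same parity are thus independent, which gives
\begin{equation}\label{total}
\sum_a\Pr(\tilde A_a)\le2\ln3<3.
\end{equation}

\medskip\noindent\textbf{Blocks.}
Let $\Lambda=\lceil\lambda^6\rceil$. By \eqref{total} we can choose $a_0\in[\Lambda]$ so that the indices $a_k=a_0+k\Lambda$ satisfy
\begin{equation}\label{gaps}
\sum_{k\ge1}\Pr(\tilde A_{a_k})\le3/\Lambda.
\end{equation}
For $k\ge1$, let the block $J_k$ be the union of the cells $a$ with $a_k\le a<a_{k+1}$. Let $J_0$ be the union of the cells $a<a_1$. Put
\[
V_0=\bigcup_{a<a_1}\tilde A_a,\qquad V_k=\bigcup_{a_k<a<a_{k+1}}\tilde A_a\quad(k\ge1),
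\]
and let $p_k=\Pr(V_k)$ and $L_k=\sum_{j\in J_k}h_jx_j$. Each $V_k$ depends only on the coordinates in $J_k$, so these events are independent.

Let $\mathcal K$ be the set of $k\ge1$ for which some cell strictly between $a_k$ and $a_{k+1}$ is occupied. Then $|\mathcal K|=O(r)$. For $k\in\mathcal K$, let $U_k$ be the event that no $\tilde A_a$ with $a\notin[a_k,a_{k+1}]$ occurs. It does not depend on the coordinates in $J_k$, and it contains the complement of $\tilde W$. The identity
\begin{equation}\label{split}
\one_W=1-\one_{U_k}+\one_{U_k}\one_{V_k}
\end{equation}
fails with probability at most $\gamma_k=\Pr(\tilde A_{a_k})+\Pr(\tilde A_{a_{k+1}})+r^{-2}$. By \eqref{gaps},
\begin{equation}\label{gamma}
\sum_{k\in\mathcal K}\gamma_k=O(\lambda^{-6}).
\end{equation}
For $k\ge1$, \eqref{h} gives $\E L_k^2\le\Lambda\ln D\le2\lambda^8$. By Hoeffding's inequality, for every event $B$ and for $e\in\{1,2\}$,
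\begin{equation}\label{moment}
\E[|L_k|^e\one_B]\le\lambda^{5e}\Pr(B)+\text{a negligible term}.
\end{equation}

The next lemma explains the choice of weights.

\begin{lemma}\label{local}
For $k\in\mathcal K$ we have $\E[\one_{V_k}L_k]\ge I(p_k)$, up to a negligible error.
\end{lemma}

\begin{proof}
Regard $V_k$ as a union of half-spaces in $\mathbb R^n$, and let $h'$ equal $h$ on $J_k$ and zero elsewhere. The unit normal $\nu$ of any of these half-spaces is a positive constant on an interval $(d_{a-2},N_i]\subseteq J_k$ and vanishes elsewhere. Here $N_i>Dd_{a-2}$. By \eqref{h},
\[
h'\cdot\nu\ge\frac{\sqrt{N_i}-2\sqrt{d_{a-2}}}{\sqrt{N_i}}\ge\omega,\qquad\text{where }\ \omega=1-2D^{-1/2}.
\]
So $V_k-\varepsilon h'$ contains the $\omega\varepsilon$-neighbourhood of $V_k$, and Theorem~\ref{iso} gives
\begin{equation}\label{gaussiso}
\E[\one_{V_k}(y)\,h'\cdot y]=\frac{d}{d\varepsilon}\Pr(y+\varepsilon h'\in V_k)\Big|_{\varepsilon=0}\ge\omega\,I(\Pr(y\in V_k)).
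\end{equation}

We now return to the cube. We have $\|h'\|\ge\omega\ge1/2$, and $h_j\le D^{-1/2}$ on $J_k$. So $h'$ is $2D^{-1/2}$-regular, as is each normal $\nu$. There are at most $\min(m,n)$ half-spaces, and the logarithm of this number is $O(r)$ by \eqref{rsize}. Apply Theorem~\ref{HKM} to the complement of $V_k$, to the half-space $\{z:h'\cdot z\le s\}$, and to their intersection. It shows that $p_k$ and $\Cov(\one_{V_k},\one_{L_k>s})$ differ from their Gaussian counterparts by $O(r^2D^{-1/12})$, which is negligible. Finally,
\[
\E[\one_{V_k}L_k]=\int\Cov(\one_{V_k},\one_{L_k>s})\,ds,
\]
and the same formula holds for $y$. In both integrals the range $|s|>\lambda^5$ contributes negligibly. The lemma follows from \eqref{gaussiso} and the H\"older continuity of $I$.
\end{proof}

Call $k\in\mathcal K$ \emph{light} if $p_k\le r^{-1+\eta}$, and \emph{heavy} otherwise.

\begin{lemma}\label{light}
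The sum of $p_k$ over the light indices is $\ln2+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{split} and \eqref{moment}, for $k\in\mathcal K$,
\[
\E[\one_WL_k]=\Pr(U_k)\,\E[\one_{V_k}L_k]+O(\lambda^5\gamma_k).
\]
Here $\Pr(U_k)\ge1/3$ and $p_k\le2/3$. So Lemma~\ref{local} gives $p_k\le C\sum_{j\in J_k}h_j\beta_j+O(\lambda^5\gamma_k)$. By \eqref{total} there are at most $3r^{1-\eta}$ heavy indices. The Cauchy--Schwarz inequality, \eqref{standing} and \eqref{gamma} now give
\[
\sum_{k\text{ heavy}}p_k\le C\|\beta\|\sqrt{\lambda^8r^{1-\eta}}+O(1/\lambda)=o(1).
\]

Next consider $p_0$. The event $\bigcup_{a<a_1}A_a$ is contained in $W$ and depends only on $J_0$. Its probability $p$ equals $p_0+o(1)$. Fixing the coordinates outside $J_0$ leaves a complete game on $J_0$ with winning probability $q\ge p$, and hence with variance $4q(1-q)\ge4p(1-q)$. Apply \eqref{var} to this game, using the partition into singletons, and average over the fixed coordinates. The Banzhaf measures average to those of $H$, and the square root is concave. Therefore
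\[
4p\,(1-\Pr(W))\le C\Bigl(\sum_{j\in J_0}\frac{\beta_j}{\sqrt j}+\sqrt{\beta_1}\Bigr)
\le C\bigl(\|\beta\|\sqrt{1+\ln|J_0|}+\|\beta\|^{1/2}\bigr).
\]
Since $\ln|J_0|=O(\lambda^8)$, we get $p_0=o(1)$.

Together with \eqref{gaps}, these estimates show that the union of the light $V_k$ has probability $\frac12+o(1)$. By independence, $\prod_{k\text{ light}}(1-p_k)=\frac12+o(1)$. The light $p_k$ tend to zero uniformly, so taking logarithms proves the lemma.
\end{proof}

We can now add up the contributions of the blocks.

\begin{proposition}\label{lower}
As $r\to\infty$, every disjunctive hierarchical game $H$ with $n$ players and at most $m$ levels has $\adv(H)\ge(c_*-o(1))\sqrt{\ln r/r}$.
\end{proposition}

\begin{proof}
Put $\ell_k=L_k/\sqrt{1+r}$, $\ell=\sum_{k\ge0}\ell_k$ and $\psi(s)=\Phi(s/\eta)$. Consider the weighted game $\{\ell>s\}$ with a random quota $s$, normally distributed with mean $0$ and variance $\eta^2$. Its value at $x$, averaged over $s$, is $2\psi(\ell(x))-1$, and this has mean zero over $x$. Hence
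\begin{equation}\label{randomquota}
\adv(H)\ge2\Cov(\one_W,\psi(\ell)).
\end{equation}

Let $x'$ be an independent copy of $x$. The events $W$, $U_k$ and $V_k$ continue to refer to $x$. Define
\[
\zeta_k=\sum_{i<k}\ell_i(x)+\sum_{i>k}\ell_i(x'),\qquad
\Delta_k=\psi(\zeta_k+\ell_k(x))-\psi(\zeta_k+\ell_k(x')).
\]
The $\Delta_k$ sum to $\psi(\ell(x))-\psi(\ell(x'))$, so $\Cov(\one_W,\psi(\ell))=\sum_{k\ge0}\E[\one_W\Delta_k]$. Condition on the coordinates of $x$ and $x'$ outside $J_k$. Then $\Delta_k$ has mean zero, and the mean of $\one_W\Delta_k$ is the covariance of two increasing functions. By Harris's inequality every term of the sum is nonnegative, so we may keep only the light indices.

For a light $k$ we use $|\Delta_k|=O(|\ell_k(x)|+|\ell_k(x')|)$ and
\[
\Delta_k=\psi'(\zeta_k)(\ell_k(x)-\ell_k(x'))+O(\ell_k(x)^2+\ell_k(x')^2).
\]
With \eqref{split} and \eqref{moment}, these give
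\begin{align*}
\E[\one_W\Delta_k]&=\E[\one_{U_k}\one_{V_k}\Delta_k]+O(\lambda^5\gamma_k/\sqrt r)\\
&=\E[\one_{U_k}\psi'(\zeta_k)]\;\E[\one_{V_k}\ell_k(x)]+O(\lambda^{10}p_k/r+\lambda^5\gamma_k/\sqrt r).
\end{align*}
By \eqref{total} and \eqref{gamma}, the errors add up to $o(r^{-1/2})$.

We bound the first factor. Up to negligible probability, $U_k$ contains the complement of $W$. For fixed $x'$, Lemma~\ref{small}(ii) applies to $\psi'(\zeta_k)$, since $\psi'$ has bounded total variation. Thus
\[
\E[\one_{U_k}\psi'(\zeta_k)]\ge\E[(1-\one_W)\psi'(\zeta_k)]-o(1)=\tfrac12\E\psi'(\zeta_k)-o(1).
\]
The variable $\zeta_k$ is a sum of independent signs with coefficients at most $r^{-1/2}$. Its variance $v$ is at most $1$, by \eqref{hnorm}. Replace the signs by standard normal variables one at a time. By Taylor's formula of third order, this changes $\E\psi'(\zeta_k)$ by $O(r^{-1/2})$ in total. The Gaussian value is $(2\pi(v+\eta^2))^{-1/2}$. So the first factor is at least $\frac12(2\pi(1+\eta^2))^{-1/2}-o(1)$.

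The second factor is nonnegative, because $V_k$ is increasing. For light $k$ we have $I(p_k)\ge(1-o(1))\,p_k\sqrt{2(1-\eta)\lambda}$. By Lemmas~\ref{local} and~\ref{light}, the second factors add up to at least $(\ln2-o(1))\sqrt{2(1-\eta)\lambda/r}$. Now \eqref{randomquota} gives
\[
\adv(H)\ge\Bigl(\frac{\ln2}{\sqrt\pi}\sqrt{\frac{1-\eta}{1+\eta^2}}-o(1)\Bigr)\sqrt{\frac\lambda r}.
\]
Since $\eta$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Rough weights}

A roughly weighted game may copy $G$ on the coalitions that exactly meet the quota. When weighted games approximate $G$ badly, the best choice is to make as many such ties as possible.

\begin{lemma}\label{ties}
Let $G$ be a simple game with $n\ge2$ players, numbered so that $\beta_1\ge\dots\ge\beta_n$. Then
\[
\dr(G)\le\tfrac14\bigl(1-\beta_1-\max(\beta_2,|\E f|)\bigr),
\]
with equality if $\adv(G)\le1/16$.
\end{lemma}

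\begin{proof}
Fix nonnegative weights and a quota $q$, not all zero. Let $\pi$ be the probability that $w(X)=q$. Let $e$ be the probability that a coalition loses in $G$ with $w(X)>q$, or wins in $G$ with $w(X)<q$. Every game with this rough representation differs from $G$ with probability at least $e$. Equality holds for the game that copies $G$ on the ties, and that game is monotone. So $\dr(G)$ is the minimum of $e$.

If three weights are positive, then $\pi\le3/8$, since after fixing the other coordinates the ties form an antichain in $\{-1,1\}^3$. If no weight is positive, then $\pi=0$. So $\pi>3/8$ occurs in just two cases.
\begin{enumerate}
\item[(i)] Only $w_i$ is positive, and $q\in\{0,w_i\}$. Then $e$ is $\frac14(1-\beta_i-\E f)$ or $\frac14(1-\beta_i+\E f)$, respectively.
\item[(ii)] Only $w_i$ and $w_j$ are positive, and $w_i=w_j=q$. Then $e=\frac14(1-\beta_i-\beta_j)$.
\end{enumerate}
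The least of these values is the stated bound. Now suppose $\pi\le3/8$. The weighted games $\{w(X)>q\}$ and $\{w(X)\ge q\}$ have average error $e+\pi/2$. Hence $e\ge\delta(G)-3/16=5/16-\adv(G)$, which is at least $1/4$ when $\adv(G)\le1/16$.
\end{proof}

\subsection{Main Results}

We now assemble the estimates. Recall that $r=m\tanh(\ln n/(4m))$.

\begin{theorem}\label{main}
As $n,m\to\infty$, at any relative speed, the maximum of $\delta(H)$ over disjunctive hierarchical games with $n$ players and at most $m$ levels is
\[
\frac12-\Bigl(\frac{\ln2}{\sqrt\pi}+o(1)\Bigr)\sqrt{\frac{\ln r}r}.
\]
The same formula holds for disjunctive games without passers and dummies, and for conjunctive games. In particular, the maximum over all hierarchical games with $n$ players is
\[
\frac12-\Bigl(\frac{2\ln2}{\sqrt\pi}+o(1)\Bigr)\sqrt{\frac{\ln\ln n}{\ln n}}.
\]
\end{theorem}

\begin{proof}
By \eqref{rsize}, $r\to\infty$. Propositions~\ref{upper} and~\ref{lower} give the disjunctive case, and duality gives the conjunctive one. For the last formula take $m=n$, so that $r\sim\frac14\ln n$.
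\end{proof}

\begin{theorem}\label{maincomplete}
For all sufficiently large $n$ and $m$, the maximum of $\delta(G)$ over complete games with $n$ players and at most $m$ levels lies between $\frac12-C\sqrt{\ln r/r}$ and $\frac12-c\sqrt{\ln r/r}$. Over all complete games with $n$ players it is $\frac12-\Theta(\sqrt{\ln\ln n/\ln n})$.
\end{theorem}

\begin{proof}
Hierarchical games are complete, so this follows from Propositions~\ref{complete} and~\ref{upper}.
\end{proof}

\begin{theorem}\label{mainrough}
\begin{enumerate}
\item[(i)] Every simple game with $n\ge2$ players has $\dr(G)\le1/4$. If it is complete, then $\dr(G)\le1/4-c/\sqrt n$.
\item[(ii)] There is an absolute constant $m_0$ with the following property. For each $m\ge m_0$ and all $n$ large in terms of $m$, some $m$-level disjunctive hierarchical game $H$ with $n$ players, without passers and dummies, has $\dr(H)\ge1/4-C_m/\sqrt n$, where $C_m$ depends only on $m$. Its conjunctive dual satisfies the same bound.
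\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{ties} gives $\dr(G)\le\frac14(1-\beta_1-|\E f|)$. This proves the first claim, and also the second when $|\E f|\ge1/2$. If $G$ is complete and $|\E f|<1/2$, then \eqref{h} and \eqref{var} give $3/4\le C(\beta_1\sqrt n+\sqrt{\beta_1})$. So $\beta_1\ge c/\sqrt n$.

(ii) Take $H=H(\mathbf N)$ with $N_i=\lceil2^{i-m}n\rceil$ for $1\le i\le m$. For large $n$, \eqref{lac} holds with $\rho=3/4$, so $\kappa\le7$, and \eqref{canon} holds too. By Lemma~\ref{gauss} there is an $m_0$ such that $\Gamma(\mathbf N)\le1/64$ whenever $m\ge m_0$. Lemma~\ref{transfer} then gives $\adv(H)\le1/16$ for large $n$, so equality holds in Lemma~\ref{ties}.

By \eqref{betasmall}, $\beta_1$ and $\beta_2$ are $O_m(n^{-1/2})$. To estimate $\E f$, replace the $m$ independent level sums, one at a time, by centred normal variables with the same variances. Given the other sums, winning means that the remaining sum lies in a half-line. By the Berry--Esseen theorem, the $i$th replacement changes the winning probability by $O(n_i^{-1/2})$. The final probability is $1/2$, by the choice of $t$. Hence $|\E f|=O_m(n^{-1/2})$, and the bound follows.
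\end{proof}

Lastly, we consider replacing the quota by an interval.

\begin{corollary}\label{band}
Let $H$ be one of the games of Proposition~\ref{upper}, or its dual. Take any nonnegative weights and any $q\le q'$ such that coalitions of weight less than $q$ lose and coalitions of weight more than $q'$ win. Then the fraction of coalitions whose weight lies outside $[q,q']$ is at most $(2c_*+o(1))\sqrt{\ln r/r}$.
\end{corollary}

\begin{proof}
The weighted games $\{w(X)\ge q\}$ and $\{w(X)>q'\}$ both agree with $H$ outside the interval. Exactly one of them agrees with $H$ on each coalition inside it. Averaging shows that the fraction outside is at most $2\adv(H)$.
\end{proof}

\section{Conclusion and Further Research}

Hameed and Slinko showed that exact representation by rough weights ends at three nontrivial levels. We have seen that tolerating a small fraction of errors does not bring all hierarchical games within reach. With a bounded number of levels, the best roughly weighted game can be wrong on almost a quarter of the coalitions. With a growing number of levels, the best weighted game can be wrong on almost a half. The gap to one half is asymptotic to $c_*\sqrt{\ln m/m}$ while $m\to\infty$ and $m=o(\ln n)$. Once $m/\ln n\to\infty$, further levels make no asymptotic difference.

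Two questions remain open. For complete games we have found the order of the gap but not its constant. Is the constant still $\ln2/\sqrt\pi$, so that hierarchical games are asymptotically the worst complete games? Also, we have not computed the least possible $m_0$ in Theorem~\ref{mainrough}. Its value would show how many levels separate the last roughly weighted hierarchical games from those at asymptotically maximal distance.

\begin{thebibliography}{99}
\small
\bibitem{BTW} Beimel, A., Tassa, T., Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. \emph{SIAM J. Discrete Math.} 22, 360--397.
\bibitem{BKS} Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.
\bibitem{BL} Ben-Or, M., Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. \emph{Proc. 26th FOCS}, 408--416.
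\bibitem{Be} Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
\bibitem{BBL} Blum, A., Burch, C., Langford, J. (1998). On learning monotone Boolean functions. \emph{Proc. 39th FOCS}, 408--415.
\bibitem{Bo} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\bibitem{DE} Darling, D. A., Erd\H os, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.
\bibitem{EH} Einy, E., Haimanko, O. (2026). Large player classes and approximately weighted voting. arXiv:2610.08968.
\bibitem{EG} Eldan, R., Gross, R. (2022). Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230, 935--994.
\bibitem{Er} Erd\H os, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
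\bibitem{FK} Freixas, J., Kurz, S. (2014). On $\alpha$-roughly weighted games. \emph{Int. J. Game Theory} 43, 659--692.
\bibitem{GHaS} Gvozdeva, T., Hameed, A., Slinko, A. (2011). Hierarchical simple games: representations and weightedness. arXiv:1103.2487.
\bibitem{GHeS} Gvozdeva, T., Hemaspaandra, L. A., Slinko, A. (2013). Three hierarchies of simple games parameterized by ``resource'' parameters. \emph{Int. J. Game Theory} 42, 1--17.
\bibitem{HS} Hameed, A., Slinko, A. (2012). Roughly weighted hierarchical simple games. arXiv:1205.2152.
\bibitem{HKM12} Harsha, P., Klivans, A., Meka, R. (2012). An invariance principle for polytopes. \emph{J. ACM} 59(6). arXiv:0912.4884.
\bibitem{Hof} Hof, F., Kern, W., Kurz, S., Pashkovich, K., Paulusma, D. (2018). Simple games versus weighted voting games: bounding the critical threshold value. arXiv:1810.08841.
\bibitem{KK13} Keller, N., Kindler, G. (2013). Quantitative relation between noise sensitivity and influences. \emph{Combinatorica} 33, 45--71. arXiv:1003.1839.
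\bibitem{OW} O'Donnell, R., Wimmer, K. (2013). KKL, Kruskal--Katona, and monotone nets. \emph{SIAM J. Comput.} 42, 2375--2399.
\bibitem{OS} O'Dwyer, L., Slinko, A. (2016). Growth of dimension in complete simple games. arXiv:1605.05114.
\bibitem{Pl} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\bibitem{Ro} Rosenthal, G. (2020). Ramon van Handel's remarks on the discrete cube. Notes.
\bibitem{Se} Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16, 180--209.
\bibitem{Si} Simmons, G. J. (1990). How to (really) share a secret. \emph{Proc. CRYPTO '88}, LNCS 403, 390--448.
\bibitem{ST} Sudakov, V. N., Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.
\bibitem{Ta} Tassa, T. (2007). Hierarchical threshold secret sharing. \emph{J. Cryptology} 20, 237--264.
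\end{thebibliography}

\end{document}
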